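# Cross-validation for gamma kernel density derivative estimation: the zero-boundary condition is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper determines when least-squares cross-validation works for the gamma kernel estimator of the first derivative of a density $f$ on $\mathbb R_+$. The data are i.i.d., $f$ is only assumed to have a square-integrable derivative, and the smoothing parameter is searched over $(0,1]$. If $f(0)=0$, cross-validation is asymptotically optimal in probability. If $f(0)>0$, the selected parameter has exact order $1/n$ and the integrated squared error has exact order $n$, even when the criterion is corrected to be unbiased. A weighted criterion is asymptotically optimal for the correspondingly weighted error, whatever the value of $f(0)$. For the unweighted error, any estimator stays within a bounded factor of the best gamma kernel estimator only on a meagre set of densities.

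**KEYWORDS** Asymptotic optimality; cross-validation; density derivative estimation; gamma kernel; zero-boundary condition

## 1. Introduction

This paper asks whether the smoothing parameter of the gamma kernel density derivative estimator ('KDDE') can be chosen by cross-validation ('CV'). For i.i.d. observations $X_1,\dots,X_n$ from a probability density function ('pdf') $f$ on $\mathbb R_+=[0,\infty)$, the estimator of Chen (2000) is

$$
\hat f_b(x)=\frac1n\sum_{i=1}^nK_b(x,X_i),\qquad K_b(x,u)=\frac{u^{x/b}e^{-u/b}}{b^{x/b+1}\Gamma(x/b+1)},
$$

and the KDDE is $\hat f_b'$. Funke and Hirukawa (2024) study its bias and variance, and propose choosing $b$ by minimising

$$
CV(b)=\int_0^\infty\hat f_b'(x)^2dx+\frac2n\sum_{i=1}^n\hat f_{b,-i}''(X_i),\tag{1}
$$

where $\hat f_{b,-i}$ omits the $i$th observation. To discard a boundary term in an integration by parts, they assume the 'zero-boundary condition' $f(0)=0$. They give no theory for the selector, and simulate it only for densities that satisfy the condition.

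Densities with $f(0)>0$ are a main reason for using the gamma kernel. The exponential density is one, and so is the Lomax density in the other simulations of that paper. One might expect the condition to be a convenience, removable by estimating the discarded term. It turns out to decide whether the method works at all.

For symmetric kernels, Stone (1984) proves that CV is asymptotically optimal for estimating any bounded density. Härdle et al. (1990), on whose criterion (1) is modelled, prove optimality for derivatives on the real line under smoothness conditions. Chacón and Duong (2013) give rates of convergence, and van Es (1992) treats CV for nonsmooth densities. For gamma kernels, Dobrovidov and Markovich (2014) derive a rule of thumb for derivative estimation, and Ouimet (2026) studies minimax density estimation. Comte et al. (2020) construct adaptive Laguerre estimators of derivatives under vanishing conditions at the origin. Closest to our negative result is the work of Cavalier and Golubev (2006), who show that unbiased risk estimation can be very unstable in ill-posed sequence models, derivative estimation included. In their setting it remains asymptotically valid, whereas here it becomes inconsistent.

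The paper makes three contributions, all for densities with a square-integrable derivative. First, it proves a counterpart of Stone's theorem: (1) is asymptotically optimal whenever $f(0)=0$, and a weighted version is optimal for a weighted loss without that condition. Second, it finds the exact order at which (1) and its boundary-corrected versions break down when $f(0)>0$. Third, it shows that no estimator matches the best KDDE in unweighted loss over the whole class.

Section 2 defines the selectors and states the results, and Section 3 concludes. The Appendix contains the proofs.

The following notation is used. Integrals without limits are over $\mathbb R_+$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and inner product of $L^2(\mathbb R_+)$. The digamma function is $\Psi$. We write $Y_n\asymp_p y_n$ if $Y_n/y_n$ and $y_n/Y_n$ are both $O_p(1)$. Positive constants $c,C$ may change from line to line and depend on $f$, but not on $n$ or $b$.

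## 2. Selectors and their large-sample properties

### 2.1. The selectors

Consider the two weight functions

$$
\text{(a)}\quad w(x)=1,\qquad\qquad\text{(b)}\quad w(x)=\frac{x^2}{(1+x)^2}.
$$

For each, define the integrated squared error ('ISE') and the criterion

$$
ISE_w(b)=\int w\,(\hat f_b'-f')^2,\qquad
CV_w(b)=\int w\,(\hat f_b')^2+\frac2n\sum_{i=1}^n\big(w\hat f_{b,-i}'\big)'(X_i).
$$

In case (a) the criterion is (1), and the subscript is dropped. Let $\hat b_w$ minimise $CV_w$ over a search set $\mathcal S_n\subset(0,1]$.

The term omitted from (1) is $2f(0)\hat f_b'(0)$. We therefore also consider the minimiser $\hat b_\theta$ over $\mathcal S_n$ of

$$
CV(b)+2\theta_n\hat f_b'(0),\tag{2}
$$

where $\theta_n$ may depend on the data but not on $b$. The choice $\theta_n=0$ gives (1), and a pilot estimate of $f(0)$ gives a feasible correction. The choice $\theta_n=f(0)$ makes (2) exactly unbiased for $E\{ISE(b)\}-\|f'\|^2$; see (A4). If there are several minimisers, the smallest is taken.

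### 2.2. Regularity conditions

Let $\mathcal F$ be the set of pdfs on $\mathbb R_+$ that are absolutely continuous on bounded intervals and satisfy $\|f'\|<\infty$. Its members are bounded. It is a complete metric space under the distance $\int|f-g|+\|f'-g'\|$.

**Assumption 2.1:** The sample is i.i.d. with pdf $f\in\mathcal F$.

**Assumption 2.2:** The nonrandom set $\mathcal S_n$ is nonempty and closed in $(0,1]$.

**Assumption 2.3:** The lower end $a_n=\inf\mathcal S_n$ is $o(n^{-1/2})$, and $\mathcal S_n$ meets $[b,2b]$ for every $b\in(a_n,1/2]$.

Assumption 2.1 is the condition under which the ISE is finite. It involves no higher derivative and no tail condition. Assumptions 2.2 and 2.3 cover the whole interval $(0,1]$, as well as equally spaced and dyadic grids that start low enough.

### 2.3. Convergence properties of the selectors

#### 2.3.1. Optimality

**Theorem 2.1:** *Let Assumptions 2.1 and 2.2 hold. Suppose that either $w$ is given by (a) and $f(0)=0$, or $w$ is given by (b). Then*

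$$
\frac{ISE_w(\hat b_w)}{\inf_{b\in\mathcal S_n}ISE_w(b)}\overset{p}{\to}1 .
$$

In particular, whenever some sequence in $\mathcal S_n$ attains the rate $n^{-4/7}$ discussed by Funke and Hirukawa (2024), CV attains it in probability.

Two features of the proof allow such weak assumptions. Hardy's inequality makes the relative variance of the quadratic part of the criterion summable over all scales of $b$. For the linear part, a Dirichlet-form identity shows that a small bias forces $f$ to be small near the origin, which is where the kernel is noisiest.

#### 2.3.2. Breakdown

**Theorem 2.2:** *Let Assumptions 2.1–2.3 hold, and let $f(0)>0$ and $\theta_n=O_p(1)$. Put $\tau_n=\max(a_n,1/n)$. Then*

$$
\hat b_\theta\asymp_p\tau_n,\qquad ISE(\hat b_\theta)\asymp_p\frac1{n\tau_n^2}\to\infty,
$$

*whereas $\inf_{b\in\mathcal S_n}ISE(b)\overset p\to0$. In particular, if $\mathcal S_n=(0,1]$, then $\hat b_\theta\asymp_p1/n$ and $ISE(\hat b_\theta)\asymp_pn$.*

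Thus, under Assumptions 2.1–2.3, three statements are equivalent: $f(0)=0$; the minimiser of (1) is asymptotically optimal; the resulting KDDE is consistent in $L^2$. When $f(0)>0$, the order of the selected parameter is set by the bottom of the grid or by the smallest observation, however smooth $f$ is.

Knowing $f(0)$ does not help, for the following reason. The integrated variance is then of order $1/(nb^2)$, and it comes from a layer of width of order $b$ at the origin. The layer holds only a bounded number of effective degrees of freedom, so the criterion fluctuates by as much as this variance. Widely separated scales of $b$ fluctuate almost independently. Some scale near the bottom of the range therefore produces a large negative value.

#### 2.3.3. A limit on all estimators

Part (b) of Theorem 2.1 repairs CV by changing the loss. The next result shows that some such concession is needed.

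**Theorem 2.3:** *Let $\tilde g_n$ be any sequence of $L^2$-valued estimators based on an i.i.d. sample of size $n$. The set of $f\in\mathcal F$ for which*

$$
\frac{\|\tilde g_n-f'\|^2}{\inf_{0<b\le1}ISE(b)}=O_p(1)
$$

*is meagre in $\mathcal F$. In particular, the bound fails on a dense set of densities with $f(0)>0$.*

This covers the KDDE with any data-driven smoothing parameter. It does not exclude good selectors on smaller classes, such as densities with three bounded derivatives. The proof combines Baire's theorem with a multiscale version of the argument that Lepski (1990) used to bound the cost of adaptation at a point.

## 3. Conclusion

For densities with a square-integrable derivative, the zero-boundary condition separates asymptotic optimality of (1) from divergence of its ISE. Restoring the boundary term as in (2) does not change this. When $f(0)=0$ cannot be taken for granted, the weighted criterion is a safe alternative, at the price of discounting errors near the origin. The beta kernel and higher-order derivatives are not treated here.

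## Appendix

### A.1. A list of useful results

#### A.1.1. Notation and elementary inequalities

Throughout, $0<b\le1$, $x=bs$, $u=by$ and $v=bz$. Put $k(s,y)=y^se^{-y}/\Gamma(s+1)$ and $k_m=\partial_s^mk$, so that $\partial_x^mK_b(x,u)=b^{-m-1}k_m(s,y)$. Let

$$
\rho_b(x)=\sqrt{b(x+b)},\qquad \Delta=|\sqrt s-\sqrt y|,\qquad \ell(y)=1+\log^+(1/y),\qquad \omega=\sqrt w .
$$

Let $\bar w(x)=1$ in case (a) and $\bar w(x)=\min(x,1)$ in case (b). Then $w(x)+\rho_b(x)|w'(x)|\le C\bar w(x+b)$. For fixed $p\ge0$,

$$
1+s\le(1+y)(1+\Delta)^2,\qquad \int e^{-c\Delta^2}\ell(y)^p\,dy\le C\sqrt{1+s}.\tag{A1}
$$

Hence, next to a factor $e^{-c\Delta^2}$, we may exchange $1+s$ with $1+y$, and $\bar w(x+b)$ with $\bar w(u+b)$, after reducing $c$.

Let $D=b\,\partial/\partial b$, taken at fixed $x,u,v$. The symbol $\tilde D$ stands for either $D$ or the identity. If $Z$ is continuously differentiable on an interval $I$ with $\int_Idb/b\ge1$, then

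$$
\sup_I|Z|\le\int_I(|Z|+|DZ|)\frac{db}b,\qquad \sup_IZ^2\le2\int_I\{Z^2+(DZ)^2\}\frac{db}b.\tag{A2}
$$

Write $g_b(x)=\int K_b(x,u)g(u)\,du$. Let $P$ be the law of $X_1$, $P_n$ the empirical measure, and $\mathbb G=P_n-P$. For a kernel $G$, let $U(G)$ be the average of its doubly centred version over the pairs $(X_i,X_j)$, $i\ne j$. Then

$$
E|U(G)|\le4E|G(X_1,X_2)|,\qquad EU(G)^2\le Cn^{-2}EG(X_1,X_2)^2 .
$$

#### A.1.2. Decomposition of the criterion

Let $\xi_b(u)$ be the function $x\mapsto\omega(x)\partial_xK_b(x,u)$, and define

$$
A_b(u,v)=\langle\xi_b(u),\xi_b(v)\rangle,\qquad B_b(u,v)=\partial_u\{w(u)\partial_uK_b(u,v)\},
$$

$$
\beta=\|\omega(f_b'-f')\|,\qquad \hat V=n^{-1}P_n\|\xi_b-\omega f_b'\|^2,\qquad V=n^{-1}b^{-3/2},
$$

$$
\phi_b(u)=\langle\xi_b(u),\omega(f_b'-f')\rangle,\qquad\Phi=\mathbb G\phi_b,\qquad\Lambda=\mathbb G(wf_b')'.
$$

Expanding the square gives

$$
ISE_w=\beta^2+\hat V+2\Phi+(1-n^{-1})U(A_b).\tag{A3}
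$$

The leave-one-out average in $CV_w$ equals $U(B_b)+\Lambda+\int(w\hat f_b')'f$. Integrating the last term by parts gives

$$
CV_w+\|\omega f'\|^2=ISE_w+2\Lambda+2U(B_b)-2w(0)f(0)\hat f_b'(0).\tag{A4}
$$

Finally, put $F_b(y)=\bar w\{b(1+y)\}f(by)$ and

$$
\varepsilon(b)=b^{-1/2}\sup_y\frac{F_b(y)}{1+y},\qquad \chi(b)=b^{-1}\int F_b(y)^2(1+y)^{-5/2}\ell(y)^6dy .
$$

For every $f\in\mathcal F$ we have $cb^{1/2}\le\varepsilon\le Cb^{-1/2}$, $\chi\le C/b$, and $\bar w(x+b)f(x)\le\varepsilon b^{-3/2}\rho_b(x)^2$.

#### A.1.3. Lemma A.1

*For each $m\ge0$,*

$$
|\tilde D\partial_x^mK_b(x,u)|\le C\rho_b(x)^{-m-1}\ell(y)^{m+1}e^{-\Delta^2/2}.
$$

*Moreover, $\|\xi_b(u)\|^2\ge c\,w(u)(bu)^{-3/2}$ for $u\ge b$.*

#### A.1.4. Lemma A.2

*Let $g$ be locally absolutely continuous with $\|g'\|<\infty$. For $m\ge1$,*

$$
\|\rho_b^{m-1}\tilde Dg_b^{(m)}\|\le C\|g'\|,\qquad|\tilde Dg_b'(0)|\le Cb^{-1/2}\|g'\|.
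$$

*As $b\to0$, $\|g_b'-g'\|\to0$. The rate is $O(b^{1/2})$ if $g$ is $C^2$ with bounded support.*

#### A.1.5. Lemma A.3

*Let $f\in\mathcal F$. Then $\beta$ is continuous, bounded and positive on $(0,1]$. If $w(0)f(0)=0$, then*

$$
\varepsilon\le C\beta^{1/5},\qquad\int_0^1\chi(b)\frac{db}b<\infty.
$$

#### A.1.6. Lemma A.4

*Let $f\in\mathcal F$ and $G\in\{A,B\}$. Then*

$$
|\tilde DG_b(u,v)|\le Cb^{-3}\bar w(u+b)(1+y)^{-3/2}\ell(y)^3\ell(z)^3e^{-c(\sqrt y-\sqrt z)^2},\tag{A5}
$$

$$
E\{\tilde DU(G_b)\}^2\le C\chi V^2,\qquad E(\tilde D\Phi)^2+E(\tilde D\Lambda)^2\le C\varepsilon V,\tag{A6}
$$

$$
P\phi_b^2\le C\varepsilon b^{-3/2}\beta^2,\qquad P\{(\omega g)'\}^2\le C\varepsilon b^{-3/2}(\|g\|^2+\|\rho_bg'\|^2),\tag{A7}
$$

*where $g$ is any continuously differentiable function.*

Lemma A.1 justifies all differentiations under integral signs below. With (A5) it also shows that the selectors exist almost surely. Indeed, as $b\to0$ the diagonal terms $A_b(X_i,X_i)$ diverge, while the off-diagonal terms and $\hat f_b'(0)$ vanish.

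#### A.1.7. Proof of Lemma A.1

Stirling's formula and $\log t\le2(\sqrt t-1)$ give $k\le C(1+s)^{-1/2}e^{-\Delta^2}$. Put $L=k_1/k=\log y-\Psi(s+1)$ and $\zeta=(1+y)/(1+s)$. By (A1),

$$
L=\log\zeta+O\{\ell(y)(1+\Delta)^2/(1+s)\},\qquad|\log\zeta|\le2\Delta(1+\Delta)(1+s)^{-1/2}.
$$

Also $0\le(1+s)(\zeta-1-\log\zeta)\le(y-s)^2/(1+y)\le\Delta^2(2+\Delta)^2$. Therefore

$$
|L|\le C\ell(y)(1+\Delta)^2(1+s)^{-1/2},\qquad|sL+s-y|\le C\ell(y)(1+\Delta)^4 .
$$

The ratio $k_m/k$ is a linear combination of products of factors $\partial_s^{j-1}L$ whose indices $j$ sum to $m$. For $j\ge2$, such a factor is $O\{(1+s)^{1-j}\}$, and hence $O\{(1+s)^{-j/2}\}$. This proves the bound without $D$.

With $\mathcal E=s\partial_s+y\partial_y$, we have $D\partial_x^mK_b=-b^{-m-1}(m+1+\mathcal E)k_m$. Now $\mathcal Ek=(sL+s-y)k$, and $\mathcal E\partial_s^{j-1}L=O\{(1+s)^{-j/2}\}$ for all $j\ge1$. The bound with $D$ follows.

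For $y\ge1$ we have $k(y,y)\ge cy^{-1/2}$. For a large fixed $M$, $k\{(\sqrt y+M)^2,y\}$ is at most half of this bound. The Cauchy–Schwarz inequality on $[y,(\sqrt y+M)^2]$ then gives $\int_y^\infty k_1(s,y)^2ds\ge cy^{-3/2}$. Since $w$ is nondecreasing, the lower bound follows. ∎

#### A.1.8. Proof of Lemma A.2

The function $\tilde D\partial_x^mK_b(x,\cdot)$ integrates to zero, so $g(u)$ may be replaced by $g(u)-g(x)$. Since $|u-x|\le\rho_b(x)\Delta(2+\Delta)$, Lemma A.1 gives, for $p\ge0$,

$$
\int|\tilde D\partial_x^mK_b(x,u)|\,|u-x|^pdu\le C\rho_b(x)^{p-m}.
$$

The difference $|g(u)-g(x)|$ is at most $|u-x|$ times the Hardy–Littlewood maximal function of $g'$ at $x$, and the maximal operator is bounded on $L^2$. The difference is also at most $|u-x|^{1/2}\|g'\|$. These facts give the two inequalities.

Let $g$ be $C^2$ and supported in $[0,M]$. Since $\int u\,\partial_xK_b(x,u)\,du=1$, Taylor's theorem gives $|g_b'-g'|\le C\rho_b$, which is $O(b^{1/2})$ on $[0,4M]$. For $x>4M$, Lemma A.1 gives $|g_b'(x)|\le Cb^{-1}e^{-x/(16b)}$. This proves the rate. Derivatives of such functions are dense in $L^2$, so the general case follows from the first inequality. ∎

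#### A.1.9. Proof of Lemma A.3

Boundedness and continuity of $\beta$ follow from Lemma A.2. Let $T(s,y)=\int_y^\infty k_1(s,z)\,dz$. This is positive for $y>0$, because $k_1(s,\cdot)$ integrates to zero and changes sign once, from negative to positive. Moreover,

$$
\int T(s,y)\,dy=1,\qquad\int T(s,y)\,ds=1-e^{-y}.
$$

With $g(y)=b^{1/2}f'(by)$, we have $b^{1/2}f_b'(bs)=\int T(s,y)g(y)\,dy$. Expanding the square yields

$$
\mathcal D:=\iint T(s,y)\{g(s)-g(y)\}^2ds\,dy+\int e^{-y}g(y)^2dy=2\langle f',f'-f_b'\rangle .
$$

Since $g\ne0$, we have $\mathcal D>0$. Hence $f_b'\ne f'$, and $\beta>0$ for both weights.

**(a) For $w=1$ and $f(0)=0$.** Here $\mathcal D\le C\beta$. Under the pdf $k(s,\cdot)$, the variable $\sqrt s\,L$ has mean zero and bounded variance, and is asymptotically standard normal as $s\to\infty$. Hence $\sqrt s\,T(s,y)\to(2\pi)^{-1/2}$ uniformly in $|y-s|\le2$. By continuity and positivity, $T\ge c(1+j)^{-1/2}$ on $[j,j+1]\times[j+1,j+2]$ for all integers $j\ge0$.

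Let $\alpha_j$ be the $L^2[j,j+1]$ norm of $g$. The triangle inequality in $L^2$ of each of these squares gives

$$
\alpha_0^2+\sum_{j\ge0}(1+j)^{-1/2}(\alpha_{j+1}-\alpha_j)^2\le C\mathcal D .
$$

By the Cauchy–Schwarz inequality, $\alpha_j\le C(1+j)^{3/4}\beta^{1/2}$. Since $f(0)=0$,

$$
\frac{b^{-1/2}f(by)}{1+y}=\frac1{1+y}\int_0^yg\le C\min\{(1+y)^{3/4}\beta^{1/2},(1+y)^{-1/2}\}\le C\beta^{1/5}.
$$

Hardy's inequality $\int f^2/x^2\le4\|f'\|^2$ gives $\int b^{-2}F_b(y)^2db\le4y\|f'\|^2$. The claim on $\chi$ follows by Fubini's theorem.

**(b) For $w=x^2/(1+x)^2$.** Now $F_b(y)\le C\min\{b(1+y),1\}$. Hence $\int b^{-2}F_b(y)^2db\le C(1+y)$ and $\varepsilon\le Cb^{1/2}$. It remains to show that $\beta\ge cb$ for small $b$.

Let $\psi\in C_c^\infty(0,\infty)$, and let $\Pi$ be Poisson with mean $u/b$. Then

$$
b\sum_{j\ge0}\psi'(jb)K_b(jb,u)=E\psi'(b\Pi)=\psi'(u)+\tfrac12bu\psi'''(u)+o(b),
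$$

which is the usual expansion of the operator of Szász (1950). The remainder is $O(b)$ uniformly in $u$, by Taylor's theorem for bounded $u$ and Chebyshev's inequality for large $u$. We may therefore integrate the expansion against $f$.

With $H_b=\psi'f_b$, the Euler–Maclaurin formula gives

$$
b\sum_jH_b(jb)-\int H_b=b\int\big(x/b-\lfloor x/b\rfloor-\tfrac12\big)H_b'(x)\,dx .
$$

This is $o(b)$ by the Riemann–Lebesgue lemma, because $H_b'\to(\psi'f)'$ in $L^1$. Consequently,

$$
\int\psi\,(f'-f_b')=\int\psi'(f_b-f)=\tfrac12b\int u\psi'''(u)f(u)\,du+o(b).
$$

The last integral is nonzero for some $\psi$. Otherwise $uf(u)$ would be a polynomial, which is impossible for a pdf. The left-hand side is at most $\|\psi/\omega\|\beta$ in absolute value, and the claim follows. ∎

#### A.1.10. Proof of Lemma A.4

For $B$, (A5) is immediate from Lemma A.1. For $A$, multiply two bounds from that lemma, use

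$$
(\sqrt s-\sqrt y)^2+(\sqrt s-\sqrt z)^2\ge\tfrac12(\sqrt y-\sqrt z)^2,
$$

and integrate over $s$ using (A1).

Next, square (A5) and use $2f(u)f(v)\le f(u)^2+f(v)^2$. Integrating out one variable in each term gives $E\{\tilde DG_b(X_1,X_2)\}^2\le Cb^{-3}\chi$. This proves the first bound in (A6).

For $g\in L^2$, the Cauchy–Schwarz inequality gives

$$
\langle\tilde D\xi_b(u),g\rangle^2\le\int w|\tilde D\partial_xK_b|\,dx\int|\tilde D\partial_xK_b|\,g^2dx .
$$

The first factor is at most $C\bar w(u+b)\rho_b(u)^{-1}\ell(y)^2$. Its product with $f(u)$ is therefore at most $C\varepsilon b^{-3/2}\rho_b(u)\ell(y)^2$. Since $\int\rho_b(u)\ell(y)^2|\tilde D\partial_xK_b|\,du\le C$, we obtain

$$
P\langle\tilde D\xi_b,g\rangle^2\le C\varepsilon b^{-3/2}\|g\|^2.
$$

Together with $\|Df_b'\|\le C$, this proves the bounds on $\phi_b$ and $\tilde D\Phi$.

The second bound in (A7) follows from $fw\le\varepsilon b^{-3/2}\rho_b^2$ and $f(\omega')^2\le C\le C\varepsilon b^{-3/2}$. Applying it to $g=\omega\tilde Df_b'$ and using Lemma A.2 bounds $\tilde D\Lambda$. ∎

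### A.2. Proof of Theorem 2.1

Let $R=\beta^2+V$, and let $b_n$ minimise $R$ over $(0,1]$. By Lemma A.2, $R(b_n)\to0$. Suprema without a stated range are over $(0,1]$.

#### A.2.1. Quadratic terms

For $G\in\{A,B\}$, (A2) and (A6) give

$$
E\sup_{b\le\delta}\{U(G_b)/V\}^2\le C\int_0^\delta\chi(b)\frac{db}b .
$$

By Lemma A.3, this tends to zero with $\delta$, uniformly in $n$. On $[\delta,1]$, $R$ is bounded away from zero, and the supremum of $|U(G_b)|$ is $O_p(1/n)$ by (A2). Thus $\sup|U(G_b)|/R\overset p\to0$.

#### A.2.2. Linear terms

Let $W$ be either $\Phi$ or $\Lambda-\Lambda(b_n)$. We show that $\sup|W|/R\overset p\to0$. Use $t=V^{1/2}\ge n^{-1/2}$ as the parameter. By (A6) and Lemma A.3,

$$
E(\partial_tW)^2\le C\varepsilon(b)\le C.\tag{A8}
$$

**Large values of $R$.** For fixed $t$, both $b$ and $\varepsilon(b)$ tend to zero as $n\to\infty$. By dominated convergence,

$$
E\int_{n^{-1/2}}^\infty\frac{|\partial_tW|}{1+t^2}\,dt\to0 .
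$$

Also, $W$ is $o_p(1)$ at $b=1$ by (A6). Hence $\sup|W|/(1+V)\overset p\to0$. This settles the region $R>\delta$ for any fixed $\delta>0$.

**Small values of $R$.** Let $r\le1$ and $p=240$. We claim that

$$
E|W(b)|^p\le Cr^{41p/40}\quad\text{whenever }R(b)\le r.\tag{A9}
$$

At such $b$, Lemma A.3 gives $\varepsilon\le Cr^{1/10}$. We use the inequality of Rosenthal (1970) in the form

$$
E|\mathbb G\psi|^p\le C\{(n^{-1}P\psi^2)^{p/2}+n^{1-p}P|\psi|^p\}.
$$

For $W=\Phi$, (A7) gives $n^{-1}P\phi_b^2\le Cr^{21/10}$. Moreover, $|\phi_b(u)|\le\beta A_b(u,u)^{1/2}$ and $F_b(y)\le Cb^{1/2}(1+y)$. Hence (A5) gives

$$
n^{1-p}P|\phi_b|^p\le C\beta^pV^{p-1}\le Cr^{3p/2-1},
$$

and (A9) follows.

For $W=\Lambda-\Lambda(b_n)$, note that $R(b_n)\le r$ as well. It thus suffices to bound $\Lambda(b)-\Lambda(b')$ for $b\le b'$ with $R(b),R(b')\le r$. This difference equals $\mathbb G\psi$, where $\psi=(\omega g)'$ and $g=\omega(f_b'-f_{b'}')$.

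We have $\|g\|\le2r^{1/2}$. Leibniz's rule, Lemma A.2 and $\rho_b\le\rho_{b'}\le1+x$ give $\|\rho_b^{20}g^{(20)}\|\le C$.

Put $\eta=r^{1/40}$. Partition $\mathbb R_+$ at the points $x_0=0$, $x_{j+1}=x_j+\eta\rho_b(x_j)$. On each resulting interval $I$, $\rho_b$ varies by a factor of at most $\sqrt2$. Sobolev's inequality, rescaled to $I$, gives

$$
\sup_I\{g^2+|I|^2(g')^2\}\le\frac C{|I|}\int_I\{g^2+|I|^{40}(g^{(20)})^2\}.
$$

The integrals on the right sum to at most $Cr$, and $|I|\ge\eta b$. Therefore

$$
\|\rho_bg'\|^2\le Cr\eta^{-2},\qquad\sup|\psi|\le C(\eta b)^{-3/2}r^{1/2}.
$$

By (A7), $n^{-1}P\psi^2\le Cr^{41/20}$. Also $n^{-1}\sup|\psi|\le Cr^{41/40}$. Rosenthal's inequality now proves (A9).

The set $\{R\le r\}$ lies in $\{t\le1\}$. Choose at most $r^{-3}+1$ of its points that approximate all the others to within $r^3$ in $t$. Use (A9) at these points, and (A8) with the Cauchy–Schwarz inequality between them. This gives

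$$
E\sup_{R\le r}|W|\le Cr^{41/40-3/p}+Cr^{3/2}\le Cr^{81/80}.
$$

Summing over $r=2^{-j}\delta$ yields $E\sup_{R\le\delta}|W|/R\le C\delta^{1/80}$. Since $\delta$ is arbitrary, $\sup|W|/R\overset p\to0$.

#### A.2.3. Completion of the proof

Fix a compact interval $I\subset(0,\infty)$ with $P(I)>0$. By Lemma A.1 and $\|f_b'\|\le C$, there is a $b_0>0$ such that $\hat V\ge cP_n(I)V$ for all $b\le b_0$. For $b\ge b_0$, Lemma A.3 gives $\beta^2\ge cV$.

By (A3) and the bounds above, $ISE_w\ge cR$ on all of $(0,1]$ with probability tending to one. Since $w(0)f(0)=0$, (A4) gives

$$
\sup_b\frac{\big|CV_w(b)+\|\omega f'\|^2-2\Lambda(b_n)-ISE_w(b)\big|}{ISE_w(b)}\overset p\to0 .
$$

The terms $\|\omega f'\|^2$ and $\Lambda(b_n)$ do not depend on $b$, so the theorem follows. ∎

### A.3. Proof of Theorem 2.2

Let $w=1$, $\lambda=f(0)$, $\tau=\tau_n$ and $N(b)=\hat f_b'(0)$. By (A4), $\hat b_\theta$ minimises

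$$
\Xi(b)=Q(b)+2(\theta_n-\lambda)N(b),\qquad Q=ISE+2\Lambda+2U(B_b).
$$

Lemmata A.1, A.2 and A.4 give, for $G\in\{A,B\}$,

$$
\begin{gathered}
E|\tilde D\hat V|+E|\tilde DU(G_b)|\le Cn^{-1}b^{-2},\qquad E|\tilde D\Phi|+E|\tilde D\Lambda|\le Cn^{-1/2}b^{-1},\\
E|\tilde DN|\le C\min\{n^{-1/2}b^{-3/2}+b^{-1/2},\,b^{-1}\}.
\end{gathered}\tag{A10}
$$

At any $b\in\mathcal S_n\cap[n^{-1/3},2n^{-1/3}]$, we have $E\{ISE(b)\}=\beta^2+E\hat V\to0$. This proves the statement on the infimum. Put

$$
\sigma_n=n^{-1}\tau^{-2}+|\theta_n-\lambda|n^{-1/2}\tau^{-3/2}.
$$

#### A.3.1. The criterion is negative near the bottom of the range

We show that, for every positive sequence $c_n\to0$,

$$
\Pr\Big\{\min_{\mathcal S_n}\Xi\le-c_n\sigma_n\Big\}\to1.\tag{A11}
$$

Fix an integer $J$. Let $M_n\to\infty$ so slowly that $M_n^{2J}c_n\to0$ and $M_n^Jn^{1/2}\tau\to0$. For $j=1,\dots,J$, choose $h_j\in\mathcal S_n\cap[M_n^j\tau,2M_n^j\tau]$. Then $nh_j\to\infty$ and $nh_j^2\to0$. Define

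$$
\nu_j(\psi)=\{n/(\lambda h_j)\}^{1/2}\,\mathbb G\psi(\cdot/h_j).
$$

Take $\psi$ bounded, with compact support in $(0,\infty)$. The supports at different scales $h_j$ are eventually disjoint. By Lindeberg's theorem, the finite-dimensional laws of $\nu_1,\dots,\nu_J$ converge to those of $J$ independent copies of a Gaussian white noise $\mathcal W$ on $\mathbb R_+$. The convergence extends to all $\psi\in L^2$, because $E\nu_j(\psi)^2\le C\|\psi\|^2$.

Let $A_1$ denote $A_b$ at $b=1$, and put $q(y,z)=A_1(y,z)+k_2(y,z)+k_2(z,y)$. This kernel is symmetric, and it is square integrable by (A5). Moreover,

$$
U(A_b)+2U(B_b)=b^{-3}U\{q(\cdot/b,\cdot/b)\}.
$$

For $\psi$ bounded with compact support, direct expansion gives

$$
\frac n{\lambda h_j}U\{\psi(\cdot/h_j)\otimes\psi(\cdot/h_j)\}=\nu_j(\psi)^2-\|\psi\|^2+o_p(1).
$$

Linear combinations of the kernels $\psi\otimes\psi$ are dense among symmetric $L^2$ kernels. For a general kernel, the second moment of the statistic on the left is at most $C$ times the squared norm of the kernel. Hence the statistic with kernel $q$ converges in law to $\sum_i\mu_i\{\mathcal W(e_i)^2-1\}$, jointly with the $\nu_j$. Here $\mu_i$ and $e_i$ are the eigenvalues and eigenfunctions of $q$.

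By (A5), $A_1(y,y)$ is integrable and square integrable. Chebyshev's inequality then gives $nh_j^2\hat V(h_j)\overset p\to\lambda\bar d$, where $\bar d=\int A_1(y,y)\,dy$. The terms $\beta^2$, $\Phi$, $\Lambda$ and $n^{-1}U(A_b)$ are $o_p(n^{-1}h_j^{-2})$ at $b=h_j$. Also $(nh_j^3)^{1/2}f_{h_j}'(0)\to0$ by Lemma A.2. Consequently, the pairs

$$
\big(nh_j^2Q(h_j)/\lambda,\ (nh_j^3/\lambda)^{1/2}N(h_j)\big),\qquad j=1,\dots,J,
$$

converge jointly in law to independent copies of

$$
(Y,Z)=\Big(\bar d+\sum_i\mu_i\{\mathcal W(e_i)^2-1\},\ \mathcal W\{k_1(0,\cdot)\}\Big).
$$

The kernel $q$ has a negative eigenvalue. Indeed, for nonzero $\psi\in C_c^\infty(0,\infty)$, integration by parts and rescaling give

$$
\iint q(y,z)\psi(by)\psi(bz)\,dy\,dz=b\big(\|\psi_b'-\psi'\|^2-\|\psi'\|^2\big),
$$

and this is negative for small $b$ by Lemma A.2. Hence $\Pr(Y<0)>0$. The variable $Z$ is a nondegenerate normal, and $(Y,-Z)$ has the same law as $(Y,Z)$. So there is an $\eta>0$ such that the two events

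$$
\{Y<-\eta,\ Z>\eta\},\qquad\{Y<-\eta,\ Z<-\eta\}
$$

have a common probability $\pi_0>0$.

With limiting probability at least $1-2(1-\pi_0)^J$, both patterns occur among the $J$ pairs. For one of these pairs, $(\theta_n-\lambda)N(h_j)\le0$. At that point,

$$
\Xi(h_j)\le-cM_n^{-2J}\sigma_n\le-c_n\sigma_n
$$

for large $n$. Since $J$ is arbitrary, (A11) follows.

#### A.3.2. Upper bound on the selector

Since $\beta^2+\hat V\ge0$ and $n^{1/2}\tau\to0$, (A2) and (A10) give, for fixed $M\ge1$ and large $n$,

$$
E\sup_{M\tau\le b\le1}\frac{\max\{-\Xi(b),0\}}{\sigma_n}\le CM^{-1/2}.
$$

As $c_n$ in (A11) is arbitrary, for every $\delta>0$ there is a $c>0$ such that $\min_{\mathcal S_n}\Xi\le-c\sigma_n$ with probability at least $1-\delta$ for large $n$. Markov's inequality with large $M$ then gives $\hat b_\theta=O_p(\tau)$.

#### A.3.3. Lower bound on the selector

Let $t=nb\le1$ and $\kappa=n^{-1/2}b^{-3/2}$. By (A10), the expectations of $|\tilde D\Phi|$, $|\tilde D\Lambda|$ and $|\tilde DN|$ are at most $Ct^{1/2}\kappa$.

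For $G\in\{A,B\}$, split the kernel $\tilde DG_b$ into its parts on $y\le1/t$ and $y>1/t$. Bound the first part in $L^1$ and the second in $L^2$, using (A5). This gives

$$
E|\tilde DU(G_b)|\le Cb^{-1}\{1+\log(1/t)\}+Cn^{-1}b^{-2}t^{3/4}\le Ct^{1/4}\kappa .
$$

By (A2), each $H\in\{\Phi,\Lambda,N,U(A_b),U(B_b)\}$ satisfies

$$
E\sup_{b\le\delta/n}|H|/\kappa\le C\delta^{1/4}.
$$

Let $X_{(1)}$ be the smallest observation. Since $\lambda>0$, $nX_{(1)}$ has an exponential limit law. On the event $1/M\le nX_{(1)}\le M$, Lemma A.1 gives, for large $n$ and all $b\le1/(Mn)$,

$$
\hat V\ge n^{-2}\|\xi_b(X_{(1)})-f_b'\|^2\ge cM^{-3/2}\kappa .
$$

Take $M$ large and then $\delta$ small, and recall that $\theta_n=O_p(1)$. It follows that $\Xi>0$ throughout $(0,\delta/n]$ with probability arbitrarily close to one. In view of (A11), $1/\hat b_\theta=O_p(n)$. Since also $\hat b_\theta\ge a_n$, we conclude that $\hat b_\theta\asymp_p\tau$.

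#### A.3.4. Order of the ISE

By (A2), (A3) and (A10), $E\sup_{b\ge\delta\tau}ISE(b)=O(n^{-1}\tau^{-2})$ for each $\delta>0$. This gives the upper bound.

For the lower bound, summing the exponential series gives, for $b\le h$,

$$
\hat f_h(0)=\sum_{j\ge0}\frac bh\Big(1-\frac bh\Big)^j\hat f_b(jb).
$$

The weights sum to one, and the weighted mean of $jb$ is at most $h$. Hence $|\hat f_h(0)-\hat f_b(0)|\le h^{1/2}\|\hat f_b'\|$. Applying this with $h$ and $2h$ gives

$$
\inf_{b\le h}\|\hat f_b'\|\ge\frac{|\hat f_h(0)-\hat f_{2h}(0)|}{3h^{1/2}}.
$$

Take $h=M_n\tau$ with $M_n\to\infty$ and $n^{1/2}h\to0$. Then $\Pr(\hat b_\theta\le h)\to1$. The variable $(nh)^{1/2}\{\hat f_h(0)-\hat f_{2h}(0)\}$ has mean $O(n^{1/2}h)$, and it has a nondegenerate normal limit as in Section A.3.1. Thus

$$
\|\hat f_{\hat b_\theta}'\|^{-2}=O_p(M_n^2n\tau^2).
$$

Since $M_n$ may diverge arbitrarily slowly, the factor $M_n^2$ can be removed. Finally, $\|f'\|$ is negligible because $n\tau^2\to0$. ∎

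### A.4. Proof of Theorem 2.3

For each integer $M\ge1$, let $\mathcal F_M$ be the set of $f\in\mathcal F$ such that

$$
\Pr{}_f\Big\{\|\tilde g_n-f'\|^2>M\inf_bISE(b)\Big\}\le\tfrac14\quad\text{for all }n\ge M .
$$

Every density at which the ratio is $O_p(1)$ belongs to some $\mathcal F_M$.

Each $\mathcal F_M$ is closed. Indeed, both sides of the strict inequality are continuous in $f$ for a fixed sample, and the law of the sample is continuous in total variation. The probability is therefore lower semicontinuous in $f$. It remains to show that $\mathcal F_M$ has empty interior.

Suppose otherwise. By truncation, mollification and mixing, the interior contains a smooth pdf $f_0$ with bounded support and $f_0(0)>0$. Fix $\psi\in C_c^\infty(1,2)$ with $\int\psi=0$ and $\|\psi'\|=1$. For constants $H$ and $J$ chosen below, and $j=1,\dots,J$, put

$$
h_j=2^jn^{-2/5},\qquad g_j=H(nh_j)^{-1/2}\psi(\cdot/h_j),\qquad s_j=\|g_j'\|=Hn^{-1/2}h_j^{-1}.
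$$

Each $s_j$ has exact order $n^{-1/10}$. For large $n$, every $f_0+g_j$ is thus a pdf in $\mathcal F_M$. Let $\Pr_0$ and $\Pr_j$ refer to sampling from $f_0$ and $f_0+g_j$, respectively.

Under any of these densities, $E\hat V\le Cn^{-1}b^{-2}$ for large $n$, with $C$ free of $H$ and $J$. By Lemma A.2 and rescaling, for fixed $\eta\in(0,1)$,

$$
E_j\{ISE(\eta h_j)\}\le s_j^2\big\{2\|\psi_\eta'-\psi'\|^2+C(H\eta)^{-2}+o(1)\big\}.
$$

Choose $\eta$ small and then $H$ large, so that this is eventually at most $s_j^2/(40M)$. Markov's inequality gives

$$
\Pr{}_j\Big\{M\inf_bISE(b)\ge s_j^2/4\Big\}\le\tfrac1{10}.\tag{A12}
$$

Under $f_0$, Lemma A.2 gives $E_0\{ISE(n^{-1/3})\}=O(n^{-1/3})=o(s_J^2)$. Since $f_0\in\mathcal F_M$, the event $\Omega=\{\|\tilde g_n-f_0'\|\le s_J/2\}$ satisfies $\Pr_0(\Omega)\ge3/4-o(1)$.

The $g_j$ have disjoint supports, and $n\int g_j^2/f_0\le CH^2$ for large $n$. The chi-squared divergence of the mixture $J^{-1}\sum_j\Pr_j$ from $\Pr_0$ is therefore

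$$
J^{-2}\sum_{j=1}^J\Big\{\Big(1+\int g_j^2/f_0\Big)^n-1\Big\}\le\frac{e^{CH^2}}J .
$$

Choose $J$ so that the total variation distance is at most $1/10$. Then, for large $n$, some $j$ satisfies $\Pr_j(\Omega)\ge3/5$.

On $\Omega$ we have $\|\tilde g_n-(f_0+g_j)'\|\ge s_j-s_J/2\ge s_j/2$. Together with (A12), this shows that the probability defining $\mathcal F_M$ is at least $1/2$ at $f_0+g_j$. This is a contradiction, so the set in the theorem is meagre.

The set $\{f\in\mathcal F:f(0)=0\}$ is closed and nowhere dense. The last assertion of the theorem now follows from Baire's theorem. ∎
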